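# A Short Proof of Last-Iterate Convergence for Smooth Regret Matching$^+$ Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Optimistic Gradient Regret Matching$^+$ (SOGRM$^+$) has last-iterate convergence, with an $O(1/\sqrt t)$ best-iterate rate, in games satisfying the weak Minty variational inequality (MVI). This theorem is due to Meng et al. (2025). Their proof rewrites the algorithm as Online Mirror Descent (OMD) with time-varying regularizers and then uses a tuned potential function. We give a self-contained proof that needs neither. It has two ingredients: (i) the regret operator, together with the normal cone of its domain, inherits the weak MVI from the game; and (ii) the prediction errors can be controlled by the triangle inequality applied to the whole trajectory. The proof allows a range of the weak MVI parameter that is 50% wider. It also recovers the companion theorem on Smooth Extra-gradient RM$^+$ (SExRM$^+$) and Smooth Predictive RM$^+$ (SPRM$^+$).

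## 1 Introduction

Regret Matching$^+$ (RM$^+$) and its variants are standard tools for computing a Nash equilibrium (NE). Their classical guarantees concern averaged strategies. A last-iterate guarantee says that the strategies actually played approach equilibrium.

Farina et al. (2023) introduced the smooth variants SExRM$^+$ and SPRM$^+$, and Cai et al. (2025) proved that their iterates converge in zero-sum matrix games. Meng et al. (2025) proved convergence to the set of NE in all monotone games (their Theorem 4.1). Their main result (Theorem 5.1) treats their algorithm SOGRM$^+$ under the weak MVI alone. Throughout, numbering and comparisons refer to the double-blind manuscript of that paper.

RM$^+$ variants move in the space of accumulated regrets, whereas the weak MVI is a hypothesis about strategies. Meng et al. bridge this gap by translating the algorithm into strategy space, using an equivalence with OMD due to Liu et al. (2021). This raises a question:

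*Can the theorem be proved directly, in the space where the algorithm runs?*

**Contributions.** (i) We show that the weak MVI passes to regret space with the same constant and the same reference point (Lemma 3.1). (ii) We replace the potential-function analysis by a short summation argument (Lemma 3.2). (iii) We deduce both theorems of Meng et al., with wider parameter ranges. The main theorem needs only Section 3, Section 5, and the Lipschitz bound proved in Appendix A.

Table 1: The two proofs for SOGRM$^+$. The notation is defined in Section 2.

| | Meng et al. (2025) | This paper |
|---|---|---|
| From regrets to strategies | Closed forms of two projections, a case analysis, equivalence with OMD, and a further identity (their Section 3 and Appendices A, E, F) | Two test points in the definition of a normal cone |
| Summing over time | A tuned weight, two uses of Young's inequality, and a potential with a lagged term (their Appendix D) | The triangle inequality and a difference of squares |
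| Lipschitz bound | Cited | Proved |
| Range of $\rho$ | $\rho>-1/(12\sqrt3DL_u)$ | $\rho>-1/(8\sqrt3DL_u)$ |

**Discussions.** (i) The closest precedent for Lemma 3.1 is the observation of Cai et al. (2025) that the regret operator of a matrix game satisfies the MVI. For the iterates of SOGRM$^+$, the two inequalities in Eq. (4) below are also reached by Meng et al., through OMD. Our second test point appears in their Eq. (35).

(ii) SOGRM$^+$ is an instance of Optimistic Gradient (OG), also called forward-reflected-backward splitting (Hsieh et al., 2019; Malitsky & Tam, 2020). Cai & Zheng (2023) analyzed OG under the weak MVI, and Meng et al. follow their computation. We keep its opening, which identifies the step as a residual and expands a square. Lemma 3.2 replaces the rest. Other analyses of OG under the weak MVI include Tran-Dinh (2023) and, without constraints and with two step sizes, Bi (2026). We do not claim that our constant is the best one for OG.

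(iii) The one-step inequality in Section 4 is the classical one for the methods of Korpelevich (1976) and Popov (1980); see also Hsieh et al. (2019).

**Technical Novelty.** In two-call methods, each prediction error is a fraction of the current step, and this makes the analysis short (Solodov & Svaiter, 1999; Tseng, 2000). For OG, Lipschitz continuity gives no such bound at a single iteration. It does give one for the $\ell_2$ norms of the whole sequences, and that suffices. Bounding whole sequences in this way is the small-gain idea of control theory, used for first-order methods by Hu & Lessard (2017) and Anagnostides & Panageas (2021). Our contribution is this elementary use of it, together with the algorithm-independent Lemma 3.1.

## 2 Preliminaries

### 2.1 Smooth Games and Tangent Residual

We write $\|\cdot\|$ for the Euclidean norm. The normal cone of a closed convex set $\mathcal C$ at $y\in\mathcal C$ is
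$$N_{\mathcal C}(y)=\{v:\langle v,y'-y\rangle\le0\ \text{ for all } y'\in\mathcal C\}.$$
The Euclidean projection $\Pi_{\mathcal C}$ is nonexpansive, and $u-\Pi_{\mathcal C}(u)\in N_{\mathcal C}(\Pi_{\mathcal C}(u))$ for every $u$.

**Smooth games.** Each of finitely many players $i$ chooses $x_i$ in the simplex $\mathcal X_i\subset\mathbb R^{|A_i|}$ and has a utility $u_i$ that is concave in $x_i$. Let $\mathcal X=\prod_i\mathcal X_i$, let $\ell_i^x=-\nabla_{x_i}u_i(x)$, and let $\ell^x=(\ell^x_i)_i$. As in Meng et al., there are $L,P>0$ with
$$\|\ell^x-\ell^{x'}\|\le L\|x-x'\|,\qquad \|\ell_i^x\|_1\le P\qquad\text{for all }x,x'\in\mathcal X\text{ and all }i.$$
Put $D=\max_i|A_i|$ and $L_u=\sqrt{2P^2+4L^2}$.

**Nash equilibrium.** By concavity, $x^*$ is an NE exactly when $\langle\ell^{x^*},x^*-x\rangle\le0$ for all $x\in\mathcal X$. The set $\mathcal X^*$ of NE is nonempty, by Brouwer's theorem applied to $x\mapsto\Pi_{\mathcal X}(x-\ell^x)$.

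**Weak MVI.** The game satisfies the weak MVI with $\rho\le0$ at $x^*\in\mathcal X^*$ if
$$\langle w,x-x^*\rangle\ge\rho\|w\|^2\qquad\text{for all }x\in\mathcal X,\ w\in\ell^x+N_{\mathcal X}(x).$$

**MVI and monotonicity.** The MVI asks that $\langle\ell^x,x-x^*\rangle\ge0$ for all $x\in\mathcal X$. It is the case $\rho=0$ above, because $\langle z,x-x^*\rangle\ge0$ for $z\in N_{\mathcal X}(x)$. A game is monotone if $\langle\ell^x-\ell^{x'},x-x'\rangle\ge0$ for all $x,x'$. Taking $x'=x^*$ shows that a monotone game satisfies the MVI at every NE.

**Tangent residual.** Following Cai et al. (2022), let
$$r^{tan}(x)=\min\{\|w\|:w\in\ell^x+N_{\mathcal X}(x)\}.$$

**Last-iterate convergence.** For the played strategies $x^{t+1/2}$, we will prove bounds of the form
$$\sum_{t\ge1}r^{tan}(x^{t+1/2})^2\le H^2<\infty.\tag{1}$$
Such a bound gives both conclusions of the theorems of Meng et al.:
$$r^{tan}(x^{t+1/2})\to0,\qquad \min_{1\le\tau\le t}r^{tan}(x^{\tau+1/2})\le \frac H{\sqrt t}.\tag{2}$$
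It also gives convergence to the set $\mathcal X^*$. Indeed, the definitions imply $\langle\ell^x,x-x'\rangle\le r^{tan}(x)\|x-x'\|$ for all $x,x'\in\mathcal X$. So every cluster point of the strategies is an NE, and $\mathcal X$ is compact.

### 2.2 Smooth Regret Matching$^+$ Variants

**Regret operator.** The algorithms work with the set
$$\mathcal Z=\prod_i\{\theta_i\in\mathbb R^{|A_i|}:\theta_i\ge0,\ \|\theta_i\|_1\ge1\}\ \supseteq\ \mathcal X.$$
A point $\theta\in\mathcal Z$ has the strategy profile $x$ and the regret vector $F(\theta)$ given by
$$x_i=\theta_i/\|\theta_i\|_1,\qquad F_i(\theta)=\langle\ell_i^x,x_i\rangle\mathbf 1-\ell_i^x.$$
Note that $F_i(\theta)$ is orthogonal to $x_i$, and hence to $\theta_i$. The next lemma slightly sharpens a bound of Farina et al. (2023). Its proof is in Appendix A.

**Lemma 2.1.** *$F$ is $K$-Lipschitz on $\mathcal Z$, where $K=D(L+P)\le\frac{\sqrt3}2DL_u$.*

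**Update rules.** Fix $\eta>0$ and any $\theta^{1/2},\theta^1\in\mathcal Z$. (Meng et al. take both to be the uniform profile.) At iteration $t\ge1$, each algorithm uses a prediction $m^t$ to compute
$$\theta^{t+1/2}=\Pi_{\mathcal Z}(\theta^t+\eta m^t),$$
and plays the strategy profile $x^{t+1/2}$ of this point. The algorithms differ as follows.

| Algorithm | $m^t$ | $\theta^{t+1}$ |
|---|---|---|
| SExRM$^+$ | $F(\theta^t)$ | $\Pi_{\mathcal Z}(\theta^t+\eta F(\theta^{t+1/2}))$ |
| SPRM$^+$ | $F(\theta^{t-1/2})$ | $\Pi_{\mathcal Z}(\theta^t+\eta F(\theta^{t+1/2}))$ |
| SOGRM$^+$ | $F(\theta^{t-1/2})$ | $\theta^{t+1/2}+\eta F(\theta^{t+1/2})-\eta F(\theta^{t-1/2})$ |

These are Eqs. (2), (3), and (9) of Meng et al., with each quadratic prox step written as a projection. In SOGRM$^+$ the point $\theta^{t+1}$ may leave $\mathcal Z$, but $F$ is never evaluated there.

For $t\ge1$, define the *step* and the *prediction error* by
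$$a^t=\theta^t-\theta^{t+1/2},\qquad e^t=\eta\big(F(\theta^{t+1/2})-m^t\big).\tag{3}$$
Also set $e^0=\theta^1-\theta^{1/2}$.

## 3 A Direct Proof Paradigm

The first phase moves the hypothesis to regret space. The second sums a one-step inequality over time.

**Phase 1.** The following lemma does not refer to any algorithm.

**Lemma 3.1.** *Let $\theta\in\mathcal Z$ have strategy profile $x$, and let $w\in-F(\theta)+N_{\mathcal Z}(\theta)$. Then $r^{tan}(x)\le\|w\|$. If the weak MVI holds with $\rho$ at $x^*$, then also $\langle w,\theta-x^*\rangle\ge\rho\|w\|^2$.*

*Proof.* Write $w=v-F(\theta)$ with $v\in N_{\mathcal Z}(\theta)$. We test $v$ against two points of $\mathcal Z$.

The first is $\theta-x+x'$, for any $x'\in\mathcal X$. It lies in $\mathcal Z$ because $\theta-x\ge0$. Hence $\langle v,x'-x\rangle\le0$. The vectors $w_i-\ell_i^x$ and $v_i$ differ by a multiple of $\mathbf 1$, which is orthogonal to $x_i'-x_i$. Therefore $w\in\ell^x+N_{\mathcal X}(x)$. This gives $r^{tan}(x)\le\|w\|$ and, under the weak MVI,
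$$\langle w,x-x^*\rangle\ge\rho\|w\|^2.$$

The second is $x$ itself. Since $F(\theta)$ is orthogonal to both $\theta$ and $x$,
$$\langle w,\theta-x\rangle=\langle v,\theta-x\rangle\ge0.$$
Add the two displayed inequalities. ∎

In all three algorithms, the projection defining $\theta^{t+1/2}$ gives $a^t+\eta m^t\in N_{\mathcal Z}(\theta^{t+1/2})$. By Eq. (3), Lemma 3.1 then applies at $\theta^{t+1/2}$ with $w=(a^t-e^t)/\eta$. Under the weak MVI, we obtain
$$\eta\,r^{tan}(x^{t+1/2})\le\|a^t-e^t\|,\qquad\langle a^t-e^t,\theta^{t+1/2}-x^*\rangle\ge\frac\rho\eta\|a^t-e^t\|^2.\tag{4}$$

**Phase 2.** We now compare errors with steps over the whole trajectory.

**Lemma 3.2.** *Let $q,\kappa\ge0$ satisfy $c:=1-2q-\kappa>0$. Suppose that vectors $a^t,e^t$ and numbers $d_t\ge0$ satisfy, for all $t\ge1$,*
$$d_t^2-d_{t+1}^2\ge\|a^t\|^2-\|e^t\|^2-\kappa\|a^t-e^t\|^2,\tag{5}$$
$$\|e^t\|\le q\big(\|a^t\|+\|e^{t-1}\|\big).\tag{6}$$
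*Then*
$$\Big(\sum_{t\ge1}\big(\|a^t\|+\|e^t\|\big)^2\Big)^{1/2}\le\frac{d_1}{\sqrt c}+\frac{\|e^0\|}c.$$

*Proof.* Fix $T$, and put
$$A=\Big(\sum_{t=1}^T\|a^t\|^2\Big)^{1/2},\qquad E=\Big(\sum_{t=1}^T\|e^t\|^2\Big)^{1/2},\qquad S=A+E.$$
The triangle inequality in $\mathbb R^T$ gives $\sum_{t=1}^T(\|a^t\|+\|e^t\|)^2\le S^2$. Applied to Eq. (6), it gives $E\le q(S+\|e^0\|)$. Summing Eq. (5) and using $2q\le1$, we get
$$d_1^2\ \ge\ A^2-E^2-\kappa S^2\ =\ S(S-2E)-\kappa S^2\ \ge\ cS^2-\|e^0\|S.$$
This quadratic inequality forces $S\le d_1/\sqrt c+\|e^0\|/c$. Let $T\to\infty$. ∎

## 4 Application of the Paradigm: Convergence of SExRM$^+$ and SPRM$^+$

We first recover the companion theorem. Section 5 does not depend on this section.

**Theorem 4.1.** *Suppose that a smooth game is monotone or, more generally, satisfies the MVI. Then SExRM$^+$ with $0<\eta<1/K$ and SPRM$^+$ with $0<\eta<1/(2K)$ satisfy Eqs. (1) and (2) for some finite $H$.*

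Since $K\le DL_u$, these ranges contain the ranges $\eta<1/(DL_u)$ and $\eta<1/(8DL_u)$ of Meng et al.

*Proof.* Let the MVI hold at $x^*$, and put $d_t=\|\theta^t-x^*\|$. Fix $t$, and write $y=\theta^{t+1/2}$ and $b=\theta^{t+1}-y$. Nonexpansiveness gives $\|b\|\le\|e^t\|$. The two projections give
$$v:=a^t+\eta m^t\in N_{\mathcal Z}(y),\qquad v':=a^t-b+\eta F(y)\in N_{\mathcal Z}(\theta^{t+1}).$$
Lemma 3.1 with $w=-F(y)$ and $\rho=0$ gives $\langle F(y),y-x^*\rangle\le0$. Using this, then $\langle v',\theta^{t+1}-x^*\rangle\ge0$, and then $\langle v,b\rangle\le0$, we find
$$\langle a^t-b,y-x^*\rangle\ge\langle v',y-x^*\rangle\ge-\langle v',b\rangle\ge\langle v-v',b\rangle=\langle b-e^t,b\rangle.$$
Consequently,
$$\begin{aligned}d_t^2-d_{t+1}^2&=\|a^t\|^2-\|b\|^2+2\langle a^t-b,y-x^*\rangle\\&\ge\|a^t\|^2-\|e^t\|^2+\|b-e^t\|^2.\end{aligned}$$
So Eq. (5) holds with $\kappa=0$.

For SPRM$^+$, we have $\|\theta^t-\theta^{t-1/2}\|\le\|e^{t-1}\|$. This is the bound on $\|b\|$ at the previous iteration, or the definition of $e^0$ if $t=1$. Lemma 2.1 now gives Eq. (6) with $q=\eta K<1/2$, so Lemma 3.2 applies.

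For SExRM$^+$, Lemma 2.1 gives $\|e^t\|\le\eta K\|a^t\|$. Summing Eq. (5) yields $(1-\eta^2K^2)\sum_t\|a^t\|^2\le d_1^2$.

In both cases $\sum_t(\|a^t\|+\|e^t\|)^2<\infty$, and Eq. (4) gives Eq. (1). ∎

The same conclusion holds for the strategy profiles $x^{t+1}$ of the points $\theta^{t+1}$. Indeed, Lemma 3.1 with $w=v'/\eta-F(\theta^{t+1})$ gives
$$\eta\,r^{tan}(x^{t+1})\le\|a^t\|+(1+\eta K)\|b\|\le\|a^t\|+2\|e^t\|.$$

## 5 The Main Theorem: SOGRM$^+$

**Theorem 5.1.** *Suppose that a smooth game satisfies the weak MVI with $\rho\le0$ at $x^*$. Let $\eta>0$ satisfy*
$$c:=1-2\eta K+\frac{2\rho}\eta>0.$$
*Then SOGRM$^+$ satisfies Eq. (1) with*
$$H=\frac1\eta\left(\frac{\|\theta^1-x^*\|}{\sqrt c}+\frac{\|\theta^1-\theta^{1/2}\|}c\right).$$
*Hence $r^{tan}(x^{t+1/2})\to0$, the strategies converge to the set of NE, and $\min_{1\le\tau\le t}r^{tan}(x^{\tau+1/2})\le H/\sqrt t$.*

*The step size $\eta=\frac1{2\sqrt3DL_u}<\frac1{2DL_u}$ has $c>0$ whenever $\rho>-\frac1{8\sqrt3DL_u}$, and in particular whenever $\rho>-\frac1{12\sqrt3DL_u}$.*

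*Proof.* By the update rule and Eq. (3),
$$\theta^t=\theta^{t+1/2}+a^t\quad(t\ge1),\qquad\theta^{t+1}=\theta^{t+1/2}+e^t\quad(t\ge0).$$
Put $d_t=\|\theta^t-x^*\|$. Expanding both squares and using Eq. (4), we get
$$\begin{aligned}d_t^2-d_{t+1}^2&=\|a^t\|^2-\|e^t\|^2+2\langle a^t-e^t,\theta^{t+1/2}-x^*\rangle\\&\ge\|a^t\|^2-\|e^t\|^2+\frac{2\rho}\eta\|a^t-e^t\|^2.\end{aligned}$$
Lemma 2.1 gives
$$\|e^t\|\le\eta K\|\theta^{t+1/2}-\theta^{t-1/2}\|=\eta K\|e^{t-1}-a^t\|.$$
So Lemma 3.2 applies with $q=\eta K$ and $\kappa=-2\rho/\eta$. Together with the first inequality of Eq. (4), it gives Eq. (1) with the stated $H$.

Finally, for $\eta=1/(2\sqrt3DL_u)$, Lemma 2.1 gives $\eta K\le1/4$. Thus $c\ge\frac12+4\sqrt3DL_u\rho$, which is positive in the stated range. ∎

The theorem also covers every step size admitted by the proof of Meng et al. With $s=\eta DL_u$, their condition is $\frac12-2s^2+\frac{2\rho}\eta>0$. It implies $c>0$, because
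$$1-2\eta K\ \ge\ 1-2s\ =\ \tfrac12-2s^2+\tfrac12(1-2s)^2.$$

In their range of $\rho$, the step size $\eta=1/(2\sqrt3DL_u)$ gives $c>1/6$. With their initialization $\theta^{1/2}=\theta^1$, we therefore have, uniformly over that range,
$$\min_{1\le\tau\le t}r^{tan}(x^{\tau+1/2})\le\frac{6\sqrt2\,DL_u\,\|\theta^1-x^*\|}{\sqrt t}.$$

## 6 Conclusions

Smooth RM$^+$ variants can be analyzed entirely in regret space. Every normal vector to $\mathcal Z$ at $\theta$ is normal to $\mathcal X$ at the strategy profile of $\theta$, and this transfers both the weak MVI and the tangent residual. One estimate over the whole trajectory then proves the convergence theorem for SOGRM$^+$. Lemma 3.2 uses nothing about games, so it also shortens the analysis of OG for general Lipschitz operators under the weak MVI.

## A Proof of Lemma 2.1

For $p$ in the simplex of $\mathbb R^d$, let $M_p=I-\mathbf 1p^{\top}$. We claim that $M_p$, and hence its transpose, has operator norm at most $\sqrt d$. By convexity it suffices to check the vertices. At the $j$-th vertex, Cauchy–Schwarz gives
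$$\|u-u_j\mathbf 1\|\le\Big(\sum_{k\ne j}u_k^2\Big)^{1/2}+\sqrt{d-1}\,|u_j|\le\sqrt d\,\|u\|.$$

Let $\theta,\theta'\in\mathcal Z$ have strategy profiles $x,x'$. Direct expansion gives
$$x_i-x_i'=\frac{M_{x_i'}^{\top}(\theta_i-\theta_i')}{\|\theta_i\|_1},\qquad F_i(\theta)-F_i(\theta')=M_{x_i}(\ell_i^{x'}-\ell_i^x)+\langle\ell_i^{x'},x_i-x_i'\rangle\mathbf 1.$$
Since $\|\theta_i\|_1\ge1$, the first identity gives $\|x-x'\|\le\sqrt D\,\|\theta-\theta'\|$. Since $\|\ell_i^{x'}\|\le P$, the second gives
$$\|F(\theta)-F(\theta')\|\le\sqrt D\,\|\ell^x-\ell^{x'}\|+\sqrt D\,P\|x-x'\|\le D(L+P)\|\theta-\theta'\|.$$
Finally, $\frac34L_u^2-(L+P)^2=\frac12(P-2L)^2\ge0$. ∎
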